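\documentclass[10pt,a4paper]{article}
\usepackage[margin=23mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}
\usepackage[nameinlink,capitalise,noabbrev]{cleveref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\aff}{\mathrm{aff}}
\DeclareMathOperator{\Var}{Var}
\title{Linear and Coset Codes beyond the\\Symmetric Information Rate of DNA Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We prove that the symmetric information rate (SIR) is not the limit of linear coding on the insertion--deletion--substitution channel that models DNA reads. The alphabet has size $2^r$, the deletion probability is positive, and the output is not independent of the input; the noise level is otherwise arbitrary. With one read, linear codes achieve rates strictly above the SIR with vanishing average block error. With any fixed number of reads, coset codes exceed the joint SIR whenever unrestricted codes do. The gain comes from known symbols placed so sparsely that the reads do not reveal their positions, and punctured fixed-degree MacKay--Neal coset codes obtain it under block maximum a posteriori decoding. We also determine the order of the largest possible gain for one read, a small deletion probability $\eps$, and insertion and substitution probabilities $O(\eps)$. The best linear codes and the best coset codes both exceed the SIR by $\Theta(\eps^3)$, whereas unrestricted codes gain $\Omega(\eps^2)$. The cubic upper bound holds for every coset code and every decoder.
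\end{abstract}

\section{Introduction}
The insertion--deletion--substitution (IDS) channel is a standard model for the reads of a stored DNA strand~\cite{DaveyMacKay2001,Maarouf2023}. Its symmetric information rate (SIR) is the mutual information per input symbol under independent uniform inputs. This is the rate attained by a random linear code or a random coset, and it is the usual benchmark for codes defined by parity checks. Kasai~\cite{Kasai2026} recently showed that the $(\ell,3,3)$ MacKay--Neal (MN) ensemble with a known offset is reliable under block maximum a posteriori (MAP) decoding whenever its rate is below the SIR. That theorem leaves open whether parity-check codes must stop there.

On a binary-input memoryless channel they must. Each coordinate of a uniformly chosen word of a coset code is constant or uniform, so no coset code exceeds the SIR, while random cosets attain it~\cite[Sec.~6.2]{Gallager1968}; see also~\cite{Ahlswede1971}. Any further gain requires a nonlinear map. This argument does not apply to a channel with deletions.

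Unrestricted codes for synchronization channels are governed by the coding theorem of Dobrushin~\cite{Dobrushin1967}. When almost all bits are deleted, inputs with long runs are far better than uniform inputs~\cite{MitzenmacherDrinea2006,Drmota2012}, so a gain from linear repetition is to be expected in that regime. For a small deletion probability $\eps$, Kanoria and Montanari~\cite{KanoriaMontanari2013} showed that the uniform input falls short of the binary deletion capacity at order $\eps^2$. Their better input changes the run-length probabilities slightly. A coset code cannot make such a change at a given position, since every parity of its symbols is either constant or unbiased. The known limits on linear and affine codes for insertions and deletions in~\cite{AbdelGhaffar2007,Cheng2021} concern worst-case errors and do not address this question.

Our construction uses known symbols at fixed positions, called markers. Markers are traditionally inserted so that the receiver can find them and recover synchronization~\cite{Sellers1962,Ratzer2005,Wang2011}. Here they are too short and too far apart to be found. The drift between input and output positions then makes the reads almost indistinguishable from those of a uniform input. The markers cost almost no output entropy, but they still make favorable input patterns more frequent. In this way the channel turns a few exact parity constraints into a small statistical bias.

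\subsection{Main theorems: the gain over the SIR}
The alphabet is $\F^r$, where $r=2$ for DNA and $r=1$ for binary channels. The insertion, deletion, and substitution parameters are $p_I,p_D,p_S$. The channel is \emph{informative} if its output is not independent of its input. For $t$ reads, let $J_t$ be the joint SIR. Let $C_t^{\lin}\le C_t^{\aff}\le C_t$ be the suprema of the rates achievable with vanishing average block error by $\F$-linear codes, by their cosets, and by all codes. \Cref{sec:model} gives the definitions.

\begin{theorem}[A gain at every noise level]\label{thm:gain}
Fix an informative IDS channel on $\F^r$ with $p_D>0$.
\begin{enumerate}
\item[(i)] For one read, $C_1^{\lin}>J_1$.
\item[(ii)] For every fixed number $t$ of reads, $C_t^{\aff}>J_t$ if and only if $C_t>J_t$.
\item[(iii)] If $t=1$ or $C_t>J_t$, some rate above $J_t$ is achieved under block-MAP decoding by a punctured $(\ell,3,3)$ MN ensemble with fixed $\ell$, one fixed bit, a known offset, and periodically inserted markers.
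\end{enumerate}
\end{theorem}

\begin{theorem}[The order of the gain at low noise]\label{thm:order}
Fix $r\ge1$ and $\kappa\ge0$. There are positive constants $\eps_0,\alpha,\alpha'$ such that every IDS channel on $\F^r$ with $p_D=\eps\in(0,\eps_0]$ and $p_I,p_S\le\kappa\eps$ satisfies
\begin{equation}\label{eq:order}
 \alpha\eps^3\le C_1^{\lin}-J_1\le C_1^{\aff}-J_1\le\alpha'\eps^3,
 \qquad C_1-J_1\ge\alpha\eps^2.
\end{equation}
\end{theorem}

Both theorems include the binary deletion channel. Part~(i) of \cref{thm:gain} also shows that, for one read, the uniform input is not optimal on any of these channels. By \cref{thm:order}, the best linear code recovers only a fraction $O(\eps)$ of the gap between the SIR and capacity.

The gain in \cref{thm:gain} may be very small, and no efficient decoder is claimed. For $t\ge2$ we do not decide whether $C_t>J_t$ always holds. \Cref{thm:order} determines the order of the gain but not its leading constant.

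\subsection{Relation to established techniques}
Revealing output boundaries at the price of their entropy is standard~\cite{FertonaniDuman2010,Dalai2011}. The list that tries all output partitions and the MN list-to-MAP bound are taken from~\cite{Kasai2026}. The entropy decomposition in \cref{lem:identity} and the run-length term in \cref{lem:local} appear for the binary deletion channel in~\cite[Sec.~3]{KanoriaMontanari2013}. The last inequality of \cref{eq:order} extends a conclusion of that paper and is included for comparison.

The second-moment calculation in \cref{lem:hide} is of the kind used for directed polymers and hidden paths~\cite{Bolthausen1989,AriasCastro2008}. Alignment by correlated block sums, used in \cref{lem:locate}, comes from trace reconstruction~\cite{Holden2018}; related local statistics are used for uniform codes in~\cite{JeongPernice2026}. The exchange of two posterior samples in \cref{lem:local} is a disagreement argument in the sense of~\cite{vandenBerg1993}. The new steps are the use of hidden markers to raise the rate, and a lower bound on how visible the checks of an arbitrary coset code are in its read.

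\subsection{Proof outline}
For one read, the excess of an input law over the SIR is a reward minus a cost, up to a logarithmic term. The reward is the additional uncertainty about the error locations when both input and output are known. The cost is the divergence of the output law from that of a uniform input. \Cref{sec:model} states this identity.

\Cref{sec:hide} shows that sufficiently sparse markers have bounded total cost. Markers at spacing $T$ may have length proportional to $\log T$, and their reward is then of the same order. The usual boundary losses are also of order $\log T$, so we evaluate them to within $o(\log T)$.

At low noise, \cref{sec:reward} shows that a check equating two adjacent symbols earns order $\eps$. About $1/\eps$ such checks can be hidden at bounded cost in a block of length about $\eps^{-3}$, which gives the cubic lower bound. For the converse, \cref{sec:visible} describes the drift to within a small multiple of $1/\eps$ using $O(\eps^3)$ bits per symbol. Once this description is available, every configuration of checks costs at least as much as it earns. \Cref{sec:proofs} assembles the proofs, and \cref{app:mn} treats MN codes.

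\section{Channel, codes, and rates}\label{sec:model}
\begin{definition}[IDS channel]\label{def:channel}
Let $\A=\F^r$ and $q=2^r$. Fix $p_I,p_D\ge0$ with $p_T=1-p_I-p_D>0$, and $p_S\in[0,1]$. The input waits in a queue, and independent steps are performed until the queue is empty. With probability $p_I$, a step outputs a fresh uniform symbol and leaves the queue unchanged. With probability $p_D$, it discards the first queued symbol. With probability $p_T$, it removes that symbol and outputs its sum with an error. The error is zero with probability $1-p_S$ and otherwise uniform on $\A\setminus\{0\}$. The channel is informative if $p_S\ne1-1/q$.
\end{definition}
For $r=2$ this is the model of~\cite[Def.~1]{Kasai2026}. The \emph{script} $S_i$ records the symbols inserted before input $i$, whether that input is deleted, and its error if it is transmitted. Scripts are independent and identically distributed (iid), and independent of the input. The \emph{cut} $B_i$ is the number of symbols emitted by the first $i$ inputs, and $\lambda=\E B_1$. Different reads use independent scripts. With $t$ reads, $Y$ and $B_i$ denote the tuples of reads $Y^{(j)}$ and cuts $B_i^{(j)}$.

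Logarithms are binary, and $h_2$ is binary entropy. For an input law $P$ on $\A^n$, write $PW$ for the law of $Y$ and $I(P)=I(X;Y)$. The uniform input $U^n$ has output law $Q_n$ and mutual information $I_n$. Revealing a cut gives $I_{m+n}\le I_m+I_n$, so $J_t:=\lim_nI_n/n=\inf_nI_n/n$.

\begin{definition}[Codes and achievable rates]\label{def:rates}
A linear code is an $\F$-subspace of $\A^n$, and a coset code is a translate of one. The uniform laws on these sets are called \emph{linear} and \emph{affine} laws. A rate is achievable by a class of codes if it is the limit of $n^{-1}\log|\mathcal C|$ along a sequence of codes $\mathcal C$ in the class whose lengths $n$ tend to infinity and whose block-MAP error, for a uniform codeword, tends to zero.
\end{definition}

We use two standard entropy bounds. An integer variable $N$ has $H(N)\le\frac12\log(2\pi e(\Var N+1/12))$. If $N\ge0$ has mean $\mu$, then
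\[
 H(N)\le g(\mu):=(\mu+1)\log(\mu+1)-\mu\log\mu\le\log(e(1+\mu)).
\]
Suppose also that an integer estimate $\widehat N$ satisfies $\Prob\{|N-\widehat N|>u\}\le\eta\le1/2$. Conditioning on this event gives
\begin{equation}\label{eq:fano}
 H(N\mid\widehat N)\le h_2(\eta)+\log(2u+1)+\eta\log(e(1+\mu/\eta)).
\end{equation}

\begin{lemma}[Rates from one block]\label{lem:coding}
For a law $P$ on $\A^m$, put
\begin{equation}\label{eq:rho}
 \rho(P)=\frac{I(P)-t\log(e(1+2\lambda m))}{m}.
\end{equation}
Then $C_t\ge\rho(P)$. The same bound holds for $C_t^{\aff}$ if $P$ is affine, and for $C_t^{\lin}$ if $P$ is linear. Each of these three rates equals $\limsup_n\sup_PI(P)/n$, where $P$ ranges over the corresponding laws on $\A^n$.
\end{lemma}
\begin{proof}
Fix $0<\rho'<\rho(P)$, put $\eta=m(\rho(P)-\rho')$, and send $k$ independent blocks with law $P$. Let $\T_k(y)$ be empty if some read is longer than $2\lambda mk$. Otherwise let it contain each $x_1\cdots x_k$ for which some partition of the reads into consecutive blocks $y_1,\ldots,y_k$, with all $PW(y_b)>0$, satisfies
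\[
 \prod_{b=1}^k\frac{W(y_b\mid x_b)}{PW(y_b)}\ge2^{k(I(P)-\eta)}.
\]
Here $W(\cdot\mid\cdot)$ is the block likelihood. By the law of large numbers at the true partition, the list contains the input with probability tending to one. There are at most $(e(1+2\lambda m))^{tk}$ partitions. Markov's inequality for each of them gives
\begin{equation}\label{eq:list}
 P^{\otimes k}(\T_k(y))\le2^{-km\rho'}\qquad\text{for every }y.
\end{equation}
Pairwise independent codewords with law $P^{\otimes k}$ therefore achieve every rate below $\rho'$.

If $P$ is linear, encode binary messages by a uniformly random linear map into the support of $P^{\otimes k}$. The nonzero messages have pairwise independent images, and the zero message can be counted as an error. A map with error below $1/2$ is injective. If $P$ is affine, translate this construction. Finally, Fano's inequality bounds each achievable rate by the stated limit superior, and the correction in \cref{eq:rho} vanishes as $m\to\infty$.
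\end{proof}

For one read and $x\in\A^n$, define the ambiguity of $x$ and its centered version by
\begin{equation}\label{eq:ambiguity}
 \Phi(x)=H(S_1,\ldots,S_n\mid Y,X=x),\qquad
 \Delta(x)=\Phi(x)-n\bar a,\qquad \bar a=J_1-\lambda r+H(S_1).
\end{equation}

\begin{lemma}[Reward and cost]\label{lem:identity}
For $t=1$ and every law $P$ on $\A^n$,
\begin{equation}\label{eq:identity}
 I(P)-nJ_1=H(B_n)+\E_P\Delta(X)-D(PW\Vert Q_n).
\end{equation}
Moreover, $\Delta(xx')\ge\Delta(x)+\Delta(x')$, and $\E\Phi(U^n)/n\to\bar a$.
\end{lemma}
\begin{proof}
The read of a uniform input is uniform given its length, so $Q_n(y)=\Prob(B_n=|y|)q^{-|y|}$. The input and scripts determine the read, so $H(Y\mid X=x)=nH(S_1)-\Phi(x)$. Substitute both facts into $I(P)=\E[-\log Q_n(Y)]-D(PW\Vert Q_n)-H(Y\mid X)$. Superadditivity follows by conditioning on the cut after $x$. The limit is \cref{eq:identity} for uniform $P$.
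\end{proof}

\section{Markers that the reads do not reveal}\label{sec:hide}
Throughout this section, $t$ is fixed and $\delta:=p_D^t>0$. An input symbol is \emph{silent} if it emits nothing in any read. This happens with probability $\delta$, whatever the symbol. The channel is therefore a deletion channel with parameter $\delta$, followed by a second channel acting on the survivors. Put $\sigma^2=\delta(1-\delta)$. The number of survivors among $m$ symbols takes each value with probability at most $(\sigma^2m)^{-1/2}$.

\subsection{The cost of sparse markers}
\begin{definition}[Marker input]\label{def:marker}
For positive integers $K,L,T$, a marker input is a concatenation
\[
 X=U_1M_1U_2M_2\cdots U_KM_KU_{K+1}
\]
of independent words. The words $U_1,\ldots,U_K$ are uniform of length $T$, and $U_{K+1}$ is uniform of length $KT$. The markers $M_k$ have arbitrary laws on $\A^L$. The total length is $n=K(2T+L)$.
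\end{definition}

\begin{lemma}[Bounded cost]\label{lem:hide}
The law $P$ of a marker input satisfies $D(PW\Vert Q_n)\le8$ whenever
\begin{equation}\label{eq:spacing}
 T\ge\frac{16(K+1/\delta)^2L^2q^{2L}}{(1-\delta)^2}.
\end{equation}
\end{lemma}
\begin{proof}
By data processing, it suffices to treat the deletion channel with parameter $\delta$. The hypothesis implies
\[
 \sigma^2T\ge64KL^2q^{2L},\qquad(1-\delta)^2T\ge16K^2Lq^2,\qquad(1-\delta)T\ge2L.
\]
Let $N$ be the output length and $\omega$ the deletion pattern before $U_{K+1}$. Given $\omega$ and $N=m$, the output has a density $F_\omega$ with respect to the uniform law on $\A^m$. This density is a product of $K$ factors. The $k$th factor depends only on the positions occupied by the survivors of $M_k$, has mean one, and is at most $q^L$.

Let $Z(\omega,\omega')$ count the markers whose positions under $\omega$ meet those of some marker under $\omega'$. Bound the corresponding factors of $F_\omega$ by $q^L$. Under the uniform law, its other factors are independent of each other and of $F_{\omega'}$. Hence the uniform mean of $F_\omega F_{\omega'}$ is at most $q^{LZ}$.

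We first bound $\E q^{LZ}$ for independent patterns, without conditioning on $N$. Let $b_k$ and $b_k'$ count the survivors before $M_k$ in the two patterns. Call $\omega$ regular if $|b_k-\E b_k|<(1-\delta)T/4$ for all $k$. By Hoeffding's inequality, it is irregular with probability at most
\[
 2K\exp\bigl(-(1-\delta)^2T/(16K)\bigr)\le q^{-LK}.
\]
If both patterns are regular, only markers with the same index can meet. Thus
\[
 \E q^{LZ}\le2+\E\prod_{k=1}^K\bigl(1+q^L\mathbf1\{|b_k-b_k'|<L\}\bigr).
\]
For $0\le j<k$, condition on $\omega'$ and on the part of $\omega$ before $M_j$, which is empty if $j=0$. The event $|b_k-b'_k|<L$ then has probability at most $2L(\sigma^2T(k-j))^{-1/2}$. Expanding the product and summing over the gaps between the selected indices gives
\begin{equation}\label{eq:second-moment}
 \E q^{LZ}\le2+\sum_{i\ge0}\left(4Lq^L\sqrt{\frac K{\sigma^2T}}\right)^{i}\le4.
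\end{equation}

The last uniform word lets us condition on the length. We have $\Prob(\omega\mid N=m)\le\varrho(m)\Prob(\omega)$, where $\varrho(m)=(\sigma^2KT)^{-1/2}/\Prob(N=m)$. Divergence is at most the logarithm of the second moment of the density. The divergence from uniform given $N=m$ is therefore at most $\log(4\varrho(m)^2)$. Since $\Var N\le3\sigma^2KT$,
\[
 \E\log\varrho(N)=H(N)-\tfrac12\log(\sigma^2KT)\le3.
\]
The length has the same law under $PW$ and $Q_n$, so averaging over it proves the claim.
\end{proof}

\subsection{How much information does a cut carry?}
A cut after $T$ inputs is uncertain by about $\sqrt T$ positions. Once it is known in the input sequence or in one read, it can be found much more accurately in another read. To state both facts together, regard the input as a noiseless read $Y^{(0)}=X$, with $B_i^{(0)}=i$.

\begin{lemma}[Locating a cut]\label{lem:locate}
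Fix an informative channel and put $a=\lceil\log^2n\rceil$. Suppose that the segment $X_{i+1}\cdots X_{i+2a^3}$ of a length-$n$ input is uniform and independent of the other symbols. For distinct $j,j'\in\{0,\ldots,t\}$,
\[
 H\bigl(B_i^{(j')}\mid B_i^{(j)},Y^{(j)},Y^{(j')}\bigr)=o(\log n),
\]
uniformly in $i$ and in the law of the other symbols.
\end{lemma}
\begin{proof}
Put $b=a^2$, $\lambda_0=1$, and $\lambda_j=\lambda$ for $j\ge1$. Fix a nontrivial character $\chi:\A\to\{\pm1\}$. For $1\le k\le a$ and an offset $v$, define
\[
 G_k^{(j)}(v)=\frac1{\sqrt b}\sum_{(k-1)\lambda_jb<u\le k\lambda_jb}\chi\bigl(Y^{(j)}_{v+u}\bigr),
 \qquad
 \Theta(v)=\frac1a\sum_{k=1}^aG_k^{(j)}\bigl(B_i^{(j)}\bigr)\sin G_k^{(j')}(v).
\]
Missing symbols contribute zero. Let $\mathcal E$ be the event that, in each of the two reads, the output of the segment has between $1/2$ and $3/2$ times its mean length. Then $\Prob(\mathcal E)\to1$. Given all cuts, the symbols emitted by the segment into one read are iid uniform, and are independent of all symbols emitted outside the segment.

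First consider the correct offset. Let $\widetilde G_k^{(j)}$ be $b^{-1/2}$ times the sum of $\chi$ over the symbols actually emitted into read $j$ by the $k$th group of $b$ inputs in the segment. The summation ranges of $\widetilde G_k^{(j)}$ and $G_k^{(j)}(B_i^{(j)})$ differ in $O(\sqrt{ab})=o(b)$ positions on average. On $\mathcal E$, their difference therefore tends to zero in $L^2$, uniformly in $k$. The same holds for $j'$.

The pairs $(\widetilde G_k^{(j)},\widetilde G_k^{(j')})$ are iid in $k$ and have bounded second moments. By the central limit theorem, they converge in law to a centered Gaussian pair $(G,G')$ with covariance $\mu_j\mu_{j'}$, where
\[
 \mu_0=1,\qquad \mu_j=\frac{p_T}{1-p_I}\left(1-\frac{qp_S}{q-1}\right)\ne0\quad(j\ge1).
\]
Consequently $\Theta(B_i^{(j')})$ converges in probability to $\tau:=\E[G\sin G']=\mu_j\mu_{j'}e^{-\Var(G')/2}\ne0$.

Next suppose that $\mathcal E$ holds and $|v-B_i^{(j')}|>3\lambda_{j'}a^3$. The sums $G_k^{(j')}(v)$ then use no symbol emitted by the segment. Given all cuts and all symbols emitted outside it, $\Theta(v)$ is a weighted sum of independent uniform signs whose squared weights total $O(1/a)$. Hoeffding's inequality bounds the probability of $|\Theta(v)|\ge|\tau|/2$ by $2e^{-\Omega(a)}$. The expected number of offsets $0\le v\le|Y^{(j')}|$ is $O(n)$, and $ne^{-\Omega(a)}\to0$.

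Thus the least offset with $|\Theta(v)|\ge|\tau|/2$ exists and is within $O(a^3)$ of the cut, with probability tending to one. Apply \cref{eq:fano}.
\end{proof}

\begin{lemma}[Logarithmic excess of a uniform block]\label{lem:excess}
For an informative channel with $p_D>0$,
\[
 I_T\ge TJ_t+\bigl(\tfrac12-o(1)\bigr)\log T .
\]
For $t=1$, it follows that $\E\Delta(U^T)\ge-o(\log T)$.
\end{lemma}
\begin{proof}
For a uniform input of length $2T$,
\[
 2I_T-I_{2T}=H(B_T\mid Y)-H(B_T\mid X,Y).
\]
The last term is $o(\log T)$ by \cref{lem:locate}. Let $N_1,N_2$ count the nonsilent inputs in the two halves. Reveal the sequence of word tuples emitted by the nonsilent inputs. It determines $Y$, and given this sequence, $B_T$ and $N_1$ determine each other. Its entries are iid, so it is independent of $N_1$ given $N_1+N_2$. Hence
\[
 H(B_T\mid Y)\ge H(N_1\mid N_1+N_2)=2H(N_1)-H(N_1+N_2)\ge\tfrac12\log T-O(1).
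\]
Now use the telescoping sum $I_T-TJ_t=\sum_{j\ge0}2^{-j-1}(2I_{2^jT}-I_{2^{j+1}T})$. The second claim follows from \cref{eq:identity} and $H(B_T)\le\frac12\log T+O(1)$.
\end{proof}

\section{The reward of parity checks at low noise}\label{sec:reward}
In this section and the next, $t=1$, $p_D=\eps$, and $p_I,p_S\le\kappa\eps$. Implied constants depend only on $r$ and $\kappa$, and $\eps$ is sufficiently small. We first express the reward as a sum over short windows, with an error below the cubic scale. We then bound that sum by the number of checks in each part of the input.

\subsection{A local formula for the ambiguity}
For a word $x$, let $\psi(x)=H(S_1\mid Y,X=x)$. The scripts before position $i$ determine where the output of $x_i\cdots x_n$ begins. The chain rule therefore gives
\begin{equation}\label{eq:chain}
 \Phi(x)=\sum_{i=1}^n\psi(x_i\cdots x_n),\qquad 0\le\psi\le H(S_1)=O(\eps\log(1/\eps)).
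\end{equation}
Also $\psi(x_1\cdots x_m)=H(S_1\mid Y,B_m,X=x)\le\psi(x)$ for $m\le|x|$.

Put $k=\lceil5\log(1/\eps)\rceil$, $\Lambda=10k$, and $\bar\psi=\E\psi(U^\Lambda)$. A word of length $\Lambda$ is \emph{repetitive} if the same substring of length $k$ occurs at two different positions. A uniform word is repetitive with probability at most $\Lambda^2q^{-k}\le\Lambda^2\eps^5$.

\begin{lemma}[Local approximation]\label{lem:local}
For $x\in\A^n$, let $x^{(i)}=x_i\cdots x_{i+\Lambda-1}$, where $1\le i\le n-\Lambda+1$. Then
\begin{equation}\label{eq:local}
 -1-O(n\eps^4)\le\Delta(x)-\sum_i\bigl(\psi(x^{(i)})-\bar\psi\bigr)
 \le1+O(n\eps^4)+H(S_1)\,\#\{i:x^{(i)}\text{ is repetitive}\}.
\end{equation}
There are numbers $0\le\gamma_j=O(\eps/j)$, with $\gamma_2\ge2\eps$, such that uniformly in $z\in\A^\Lambda$,
\begin{equation}\label{eq:runs}
 \psi(z)=\sum_{j=1}^\Lambda\gamma_j\mathbf1\{z_1=\cdots=z_j\}+O(\eps^2\Lambda^3).
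\end{equation}
\end{lemma}
\begin{proof}
We first show that $\psi(x)\le\psi(x^{(1)})+O(\eps^4)$ if $x^{(1)}$ is not repetitive. Fix the input $x$. Draw two script sequences $S,S'$ independently from their posterior given $Y$, and let $B,B'$ be their cuts. Each sequence has the prior as its marginal law. Count each inserted, deleted, or substituted symbol as one error. Outside an event of probability $O((\eps\Lambda)^5)$, each sequence has at most four errors in the first $\Lambda$ inputs.

In that case the first $9k$ output symbols come from those inputs under both sequences. Divide these symbols into nine stretches of length $k$. Each error disturbs at most one stretch, so some stretch is an exact copy of $k$ consecutive inputs under both sequences. Since $x^{(1)}$ is not repetitive, the copied positions agree. Hence $B_j=B'_j$ for some $1\le j\le\Lambda$.

Whenever such a $j$ exists, exchange the scripts after the least one. This operation is an involution, and it preserves the read and the product of the two prior probabilities. It therefore preserves the joint law. It leaves $S_1$ unchanged, and the new cut $\widetilde B_\Lambda$ of the first sequence equals $B'_\Lambda$ whenever the exchange occurs. Since $S_1$ and $B'_\Lambda$ are independent given $Y$, \cref{eq:fano} yields
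\[
 \psi(x)=H(S_1\mid Y,B'_\Lambda)
 \le H(S_1\mid Y,\widetilde B_\Lambda)+H(\widetilde B_\Lambda\mid B'_\Lambda)
 =\psi(x^{(1)})+O(\eps^4).
\]
By \cref{lem:identity,eq:chain}, $\bar a$ is the increasing limit of $\E\psi(U^m)$. Thus $\bar\psi\le\bar a\le\bar\psi+O(\eps^4)$. Summing in \cref{eq:chain} proves \cref{eq:local}, because the last $\Lambda-1$ positions contribute at most $\Lambda H(S_1)\le1$ in absolute value.

For \cref{eq:runs}, let $\mathcal F$ be the event of two or more errors on the input $z$. It has probability $O(\eps^2\Lambda^2)$, so revealing its indicator changes $\psi(z)$ by $O(\eps^2\Lambda^3)$. A script with $i$ insertions has a prefix-free description of $O(1+i)$ bits, so $\Prob(\mathcal F)H(S_1\mid\mathcal F)=O(\eps^2\Lambda^2)$.

Let $j$ be the length of the first run of $z$, and put $f(j)=jh_2(1/j)$. Outside $\mathcal F$, the read determines $S_1$ except in two cases. A deletion in the first run has $j$ equally likely locations. An insertion of $z_1$ that lengthens this run has $\min\{j+1,\Lambda\}$ equally likely locations. Each such script has probability $\eps(1-O(\eps\Lambda))$ or $(p_I/q)(1-O(\eps\Lambda))$, respectively. Therefore
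\[
 \psi(z)=\eps f(j)+\frac{p_I}qf(\min\{j+1,\Lambda\})+O(\eps^2\Lambda^3).
\]
Finally, $f(1)=0$, $f(2)=2$, and $0\le f(j+1)-f(j)=O(1/j)$.
\end{proof}

\subsection{Counting checks}
Let $X$ have an affine law on $\A^n$. A \emph{check} is a vector $s\in\A^n$ for which the binary inner product $\langle s,X\rangle$ is constant. For every other $s$, the character $(-1)^{\langle s,X\rangle}$ has mean zero. For an interval $I$, let $V(I)$ be the space of checks supported in $I$, and put $c(I)=\dim V(I)$. The restriction $X_I$ is uniform on an affine subspace of codimension $c(I)$.

The \emph{start} of a nonzero vector is the position of its first nonzero symbol. Vectors with different starts are linearly independent. Hence the vectors of a space of dimension $c$ have at most $c$ different starts.

Divide the input into \emph{cells} of length $w\ge\Lambda$, where $w$ divides $n$. Let $c_j$ be the value of $c(\cdot)$ on the union of cell $j$ and the next cell, if there is one. Put
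\[
 \varphi(c)=c\min\{c,\Lambda\}^2.
\]

\begin{lemma}[Upper bound on the reward]\label{lem:reward}
There is a constant $A_1>0$, independent of $w$, such that every affine law $P$ satisfies
\[
 \E_P\Delta(X)\le A_1\eps\sum_j\varphi(c_j)+O(n\eps^4)+1.
\]
\end{lemma}
\begin{proof}
Use \cref{lem:local}, and consider the windows beginning in a cell with $c_j=c$. A nonuniform window contains the start of a check. For each $m\le\Lambda$, at most $mc$ of the windows of length $m$ are therefore nonuniform. Each is a constant word with probability at most $\min\{1,2^{c+1-m}\}$. The run terms in \cref{eq:runs} exceed their uniform means by a total of at most
\[
 \sum_{m=1}^\Lambda\gamma_m\,mc\min\{1,2^{c+1-m}\}=O(\eps c\min\{c,\Lambda\}).
\]
The remainder in \cref{eq:runs} contributes $O(\Lambda c\cdot\eps^2\Lambda^3)=O(\eps c)$.

In the last term of \cref{eq:local}, each uniform window contributes $O(\eps^4)$. The nonuniform ones contribute $O(\eps c\Lambda^2\min\{1,2^c\Lambda^2\eps^5\})$ in total. This is $O(\eps c)$ if $c\le\log(1/\eps)$. Otherwise $\Lambda=O(\min\{c,\Lambda\})$, and it is $O(\eps\varphi(c))$.
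\end{proof}

\section{Parity checks that the read must reveal}\label{sec:visible}
We now bound the cost from below by testing the read for the checks of the code. Two difficulties arise. The position of a check in the read is unknown, and describing it exactly would be too expensive. Moreover, when a test averages over possible positions, checks with opposite parities can cancel. We first give an inexpensive approximate description of the positions, and then choose tests for which the cancellation is small.

\subsection{Describing the drift}
\begin{lemma}[Approximate cuts]\label{lem:track}
Let $w\ge8$ be a power of two with $\eps w\le1$, and let $w^3$ divide $n$. There is a function $\Xi$ of the cuts, with $H(\Xi)=O(n/w^3)$, that determines integers $\widehat B_i$ satisfying $|\widehat B_i-B_i|\le w$ for all multiples $i$ of $w$.
\end{lemma}
\begin{proof}
Consider the centered walk $B_i-\lambda i$. Its steps have second and fourth moments $O(\eps)$. At each multiple of $w^3$, record its value rounded to a multiple of $w$. Successive records differ by $O(1)$ multiples of $w$ on average, so each costs $O(1)$ bits.

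Inside each block of length $w^3$, and for $0\le j\le2\log w$, consider the $2^j$ dyadic intervals of length $w^32^{-j}$. Record the increment $\xi$ of the walk over each one, rounded to the nearest multiple $Na_j$ of $a_j=2^{-j/8}w/16$. We have $\E\xi^4=O(w^42^{-2j})$ and $|N|\le(2|\xi|/a_j)^4$. Hence $\mu:=\E|N|=O(2^{-3j/2})$, and
\[
 H(N)\le g(\mu)+\min\{\mu,1\}=O(\mu^{3/4})=O(2^{-9j/8}).
\]
The sum over all intervals and levels is $O(1)$ per block.

Every cell boundary is reached from the start of its block using at most one interval of each level. After rounding to an integer, the error is at most $w/2+\sum_ja_j/2+1/2\le w$.
\end{proof}

\subsection{A lower bound on the cost}
\begin{proposition}[Visible checks]\label{prop:visible}
There are constants $A_2>0$ and $\theta_0\in(0,1]$ with the following property. Fix $0<\theta\le\theta_0$, let $\eps$ be sufficiently small in terms of $\theta$, and let $w$ be the power of two with $\theta/2<\eps w\le\theta$. Suppose that $w^3$ divides $n$, and that $P$ is an affine law whose checks all vanish on the first and last $w^2$ positions. Then
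\[
 D(PW\Vert Q_n)\ge\frac{A_2}w\sum_j\varphi(c_j)-O(n/w^3).
\]
\end{proposition}
\begin{proof}
We first select the intervals to be tested. For each $j$ with $c_j\ge1$, begin with the union $I$ of cells $j$ and $j+1$. Write $I^+$ for $I$ enlarged by four cells on each side. Replace $I$ by $I^+$ until
\begin{equation}\label{eq:stop}
 c(I^+)=c(I),\qquad\text{or}\qquad c(I)\ge64\ \text{ and }\ c(I^+)\le2c(I).
\end{equation}
Each replacement increases $c(I)$, and doubles it once it has reached $64$. After $h$ replacements we have $h\le64+\log c(I)$, and also $c(I)\le r(2+8h)w$. The process therefore stops with $h=O(\log w)$, before it reaches an end of the input. At that time $c_j\le c(I)=O(w\log w)$, and $I^+$ has $O(1+\log c(I))$ cells.

Examine the resulting intervals in decreasing order of $c(I)$. Select $I$ if $I^+$ is disjoint from the enlargements of all intervals already selected. Every $j$ with $c_j\ge1$ then lies within $O(1+\log c(I))$ cells of a selected $I$ with $c(I)\ge c_j$. Consequently
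\begin{equation}\label{eq:cover}
 \sum_j\varphi(c_j)=O\Bigl(\sum_{I\text{ selected}}(1+\log c(I))\,\varphi(c(I))\Bigr).
\end{equation}

We next define one test for each selected interval $I=(i,i']$. Put $c=c(I)$ and $\nu=2w+1$. Use the estimates of \cref{lem:track} to form the output window
\[
 \mathcal O=(\widehat B_i-w,\ \widehat B_i+w+|I|].
\]
Call the test \emph{active} if $\mathcal O\subseteq(\widehat B_{i-4w}+w,\ \widehat B_{i'+4w}-w]$. An active window lies inside the output of $I^+$, so different active windows are disjoint. Call $I^+$ \emph{clean} if it suffers no error. In that case the test is active, and $X_I$ is one of the $\nu$ substrings of length $|I|$ in $\mathcal O$. The probability $\pi$ of being clean is at least $(1-(1+2\kappa)\eps)^{|I^+|}$. We fix $\theta_0$ so small that
\begin{equation}\label{eq:clean}
 \pi\ge\tfrac12c^{-1/4},\qquad\text{and}\qquad\pi\ge\tfrac{255}{256}\ \text{ if }c<64.
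\end{equation}

A subspace $V_0\subseteq V(I)$ of dimension $d\ge1$ and a number $0<\beta\le1/2$ will be chosen below. For $1\le v\le\nu$, let $F_v=2^d$ if the $v$th substring has the same parities as $X_I$ on $V_0$, and let $F_v=0$ otherwise. Thus $F_v-1$ is a signed sum of the characters of the nonzero vectors of $V_0$, translated to that substring. Define
\[
 \Gamma=\sum_{v=1}^\nu(F_v-1),\qquad \mathcal M_I=1+\beta\Gamma/\nu\ge\tfrac12,
\]
with $\Gamma=0$ if the test is inactive.

Fix a value $\xi$ of $\Xi$, and let $\mathcal M^\xi(y)$ be the product of all the tests on the word $y$. Set it to zero if $y$ is too short to contain the active windows. These windows are disjoint and $Q_n$ is uniform given the length, so $\mathcal M^\xi$ has $Q_n$-mean at most one. The same holds for $\sum_\xi\Prob(\Xi=\xi)\mathcal M^\xi$. The variational inequality for divergence gives
\begin{equation}\label{eq:variational}
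 D(PW\Vert Q_n)\ge\E\log\sum_\xi\Prob(\Xi=\xi)\mathcal M^\xi(Y)
 \ge\sum_{I\text{ selected}}\E\log\mathcal M_I-H(\Xi).
\end{equation}
By \cref{eq:cover,lem:track}, it remains to prove
\begin{equation}\label{eq:target}
 \E\log\mathcal M_I=\Omega\bigl((1+\log c)\varphi(c)/w\bigr),
\end{equation}
with a constant independent of $\theta$.

To estimate the moments of $\Gamma$, condition on all scripts except the values of the inserted symbols, and suppose that the test is active. The window is obtained from $X_{I^+}$ by dropping coordinates, adding a fixed vector, and inserting independent uniform symbols. It therefore has an affine law, whose check space $V'$ has dimension at most $c(I^+)\le2c$.

Call $v$ a \emph{hit} if the $v$th translate of $V_0$ contains a nonzero vector of $V'$. A hit carries one of at most $d$ starts to one of at most $2c$ starts, so there are at most $2dc$ hits. The conditional mean of $F_v-1$ is zero if $v$ is not a hit, and is at least $-1$ otherwise. If $I^+$ is clean, the true position has $F_v=2^d$. Averaging gives
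\begin{equation}\label{eq:mean}
 \E\Gamma\ge\pi(2^d-1)-2c^2.
\end{equation}

The hits contribute at most $2c^22^d$ to $|\Gamma|$. The other positions contribute at most $\nu2^d$ signed characters, indexed by pairs $(s,v)$ with $s\in V_0\setminus\{0\}$. Two of these characters are orthogonal unless their translated vectors lie in the same coset of $V'$. A coset spans a space of dimension at most $2c+1$, so its vectors have at most $2c+1$ starts. It can therefore arise from at most $d(2c+1)\le3c^2$ values of $v$. For each of them it determines $s$, because $v$ is not a hit. It follows that
\begin{equation}\label{eq:variance}
 \E\Gamma^2\le2(2c^22^d)^2+6\nu c^22^d\le14\nu c^42^d\qquad\text{if }2^d\le\nu.
\end{equation}

We now choose $V_0$ according to the size of $c$. If $c<64$, then \cref{eq:stop} gives $V(I^+)=V(I)$. Let $V_0=\{0,s\}$, where the nonzero check $s\in V(I)$ maximizes the distance between its first and last nonzero symbols. No other translate $s'$ of $s$ lies in $V(I^+)$, since that distance would be larger for $s+s'\in V(I)$. When $I^+$ is clean, the true position is thus the only hit. Otherwise there are at most $128$ hits. By \cref{eq:clean}, $\E\Gamma\ge\pi-128(1-\pi)\ge1/4$.

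If $64\le c\le\Lambda^2$, take any $V_0$ of dimension $d=\min\{c,\log w\}$. For small $\eps$ we have $w\ge\Lambda^{20}$, and hence $2^d\ge c^{10}$. \Cref{eq:clean,eq:mean} give $\E\Gamma\ge2^d/(8c)$. This last inequality also holds in the previous case. In both cases, take $\beta=1/(224c^5)$ and use $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. By \cref{eq:variance},
\[
 \E\ln\mathcal M_I\ge\frac{\beta2^d}{\nu}\left(\frac1{8c}-14\beta c^4\right)
 =\frac{2^d}{3584\,c^6\nu}=\Omega(c^4/w).
\]
This proves \cref{eq:target} for $c\le\Lambda^2$.

Finally, if $c>\Lambda^2$, take $V_0=V(I)$ and $\beta=1/2$. We always have $\mathcal M_I\ge1/2$, and $\mathcal M_I\ge2^c/(2\nu)$ when $I^+$ is clean. Hence
\[
 \E\log\mathcal M_I\ge\pi(c-\log\nu)-1\ge c^{3/4}/5.
\]
Since $c=O(w\log w)$, this exceeds $(1+\log c)c\Lambda^2/w$ for small $\eps$. Thus \cref{eq:target} holds in every case.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}
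The two lower bounds use the same marker input in different ranges. At a fixed noise level we take a bounded number of long markers. At low noise we take many markers of length two.

\begin{proof}[Proof of \cref{thm:gain}]
Fix $K$, to be chosen below, and let $T$ be the least integer satisfying \cref{eq:spacing}. Let $L\to\infty$. Both $\log T$ and $\log n$ are $(2r+o(1))L$. By \cref{eq:rho}, a marker law $P$ has $\rho(P)>J_t$ for large $L$ provided that
\begin{equation}\label{eq:enough}
 I(P)-nJ_t\ge K\gamma L-o(L)
\end{equation}
for some $\gamma>0$ independent of $K$, and provided that we choose $K>2rt/\gamma$.

For (i), we show that the zero word has a reward proportional to its length. Let $\zeta$ be the mixture of the uniform law on $\A$ and the law of the additive error, with weights proportional to $p_I$ and $p_T$. On input $0^L$, the expected number of occurrences of a symbol $y$ in the read is $\lambda L\zeta(y)$. Comparison with the product law of $\zeta$ gives $H(Y\mid X=0^L)\le H(B_L)+\lambda LH(\zeta)$. By \cref{eq:ambiguity},
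\begin{equation}\label{eq:zero}
 \Delta(0^L)\ge\gamma L-O(\log L),\qquad\gamma:=\lambda(r-H(\zeta))-J_1.
\end{equation}

To see that $\gamma>0$, feed the channel an infinite uniform sequence $X$. Given $X$, the first output symbol has law
\[
 \sum_{i\ge1}p_D^{i-1}(1-p_D)\,\zeta(\,\cdot+X_i).
\]
The translates of $\zeta$ are distinct because the channel is informative. Since $p_D>0$, strict concavity gives $H(Y_1\mid X)>H(\zeta)$. Conditioning on the channel steps up to each successive output gives $H(Y_1,\ldots,Y_m\mid X)\ge mH(Y_1\mid X)$. The read of the first $u$ inputs is a prefix of this infinite output. Given the first $\lfloor\lambda u\rfloor$ output symbols, it has entropy $O(\sqrt u)$. Therefore $J_1\le\lambda(r-H(Y_1\mid X))$, and $\gamma>0$.

Take every marker equal to $0^L$. The resulting law is linear. Superadditivity, \cref{lem:excess}, and \cref{eq:zero} give $\E_P\Delta\ge K\gamma L-o(L)$. \Cref{lem:identity,lem:hide} then give \cref{eq:enough}, and \cref{lem:coding} proves (i).

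For (ii), one direction follows from $C_t^{\aff}\le C_t$. Suppose that $\gamma:=C_t-J_t>0$. By \cref{lem:coding}, along an infinite sequence of lengths $L$ there are laws $P_L$ with $I(P_L)\ge LC_t-o(L)$. First draw the markers $M=(M_1,\ldots,M_K)$ independently from $P_L$. Let $\mathbf B$ collect the cuts, in all reads, between consecutive words of \cref{def:marker}. By \cref{lem:excess},
\[
 I(X;Y,\mathbf B)=KI_T+KI(P_L)+I_{KT}\ge nJ_t+K\gamma L+\tfrac K2\log T-o(L).
\]
We describe $\mathbf B$ in three stages. The output lengths of the markers in all reads cost $O(\log L)$ bits. The output lengths of $U_1,\ldots,U_K$ in the first read cost at most $\frac K2\log T+O(1)$ bits, and all cuts in that read are then known. \Cref{lem:locate} describes the cuts at the beginnings of $U_2,\ldots,U_{K+1}$ in the other reads using $o(L)$ further bits. Thus $H(\mathbf B\mid Y)\le\frac K2\log T+o(L)$. The two logarithmic terms cancel, leaving
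\[
 I(X;Y)\ge nJ_t+K\gamma L-o(L).
\]
\Cref{lem:hide} applies to every fixed value of $M$. Mutual information is at most the average divergence from any fixed output law, so $I(M;Y)\le8$. Since $I(X;Y\mid M)=I(X;Y)-I(M;Y)$, some fixed value of the markers satisfies \cref{eq:enough}. The corresponding law is affine, which proves (ii).

In both cases we have found a law with $\rho(P)>J_t$ that fixes some coordinates and leaves the others uniform. \Cref{prop:mn} applied to this law proves (iii).
\end{proof}

\begin{proof}[Proof of \cref{thm:order}]
For the cubic lower bound, take $L=2$ and $K=\lceil24/\eps\rceil$, and let each marker be uniform on $\{(x,x):x\in\A\}$. This marker law $P$ is linear. The least $T$ satisfying \cref{eq:spacing} is of order $\eps^{-2}$, so $n=O(\eps^{-3})$.

A window of length $\Lambda$ meets at most one marker, and each marker makes at most $\Lambda$ windows nonuniform. In such a window, no event $\{z_1=\cdots=z_j\}$ becomes less likely. In the window beginning at the marker, the probability of $z_1=z_2$ rises from $1/q$ to one. \Cref{lem:local} gives, for small $\eps$,
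\[
 \E_P\Delta\ge K\bigl(\eps-O(\eps^2\Lambda^4)\bigr)-1-O(n\eps^4)\ge10.
\]
Concatenate $m$ independent blocks. The reward is at least $10m$ by superadditivity. The cost is at most $8m$ by \cref{lem:hide} and data processing. Hence $I(P^{\otimes m})\ge mnJ_1+2m$, and \cref{lem:coding} gives $C_1^{\lin}\ge J_1+2/n$.

For the upper bound, fix $\theta=\min\{\theta_0,A_2/A_1\}$ and choose $w$ as in \cref{prop:visible}. Then $A_2/w\ge A_1\eps$ and $w^{-3}=O(\eps^3)$. Any affine law can be made to satisfy the hypotheses of that proposition by adding $O(w^3)$ independent uniform symbols at its ends. This lowers its mutual information by at most the entropy of two output lengths, which is bounded independently of $n$. For the padded law, \cref{lem:identity,lem:reward,prop:visible} give
\[
 I(P)-nJ_1\le H(B_n)+1+O(n\eps^3).
\]
Divide by $n$, let $n\to\infty$, and apply \cref{lem:coding}.

For the last inequality, let $P$ be the stationary symmetric Markov chain that repeats its previous symbol with probability $1/q+\eta$, where $\eta>0$ is small. Its divergence from the uniform input is $O(n\eta^2)$, which also bounds the cost. The law of each window is within $\Lambda\eta$ of uniform in total variation, and no event $\{z_1=\cdots=z_j\}$ becomes less likely. \Cref{lem:coding,lem:identity,lem:local} yield
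\[
 C_1-J_1\ge2\eps\eta-O(\eps^2\Lambda^4\eta+\eta^2+\eps^4).
\]
Choose $\eta$ to be a sufficiently small constant multiple of $\eps$.
\end{proof}

\section{Conclusion}
On an informative IDS channel with deletions, the SIR limits coset codes only if it limits all codes, and for one read it is always exceeded by linear codes. A sparse set of known symbols, combined with a punctured MN code, suffices under block-MAP decoding. For one read with small deletion probability $\eps$ and other error probabilities $O(\eps)$, the largest gain available to linear or coset codes has order $\eps^3$.

The leading constant in this cubic law remains open, as does the equality of $C_t^{\lin}$ and $C_t^{\aff}$. We have not determined the order of the gain for several reads, or whether coset codes fall short of capacity at every noise level. Channels with insertions but no deletions are not covered by the theorems.

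\appendix
\crefalias{section}{appendix}
\section{Attaining the rates with MN codes}\label{app:mn}
We use the following result of~\cite[Lemma~3 and Props.~1--2]{Kasai2026}. Fix $\ell\ge4$, $R=3/\ell$, and $0\le\eta<1-R$. Let $N\to\infty$ through even integers with $RN\in\mathbb Z$. Consider any channel from $\F^N$ to a countable alphabet that has output-dependent lists of size at most $2^{N\eta}$, missing a uniform input with probability $\epsilon_N$. On this channel, the length-$N$ $(\ell,3,3)$ MN socket ensemble with one fixed bit and a uniform known offset has average block-MAP error at most $\epsilon_N+O(1/N)$. Its dimension divided by $N$ tends to $R$ in probability.

\begin{proposition}[MN codes with an affine block map]\label{prop:mn}
Let $P$ be uniform on an affine subspace of $\A^m$ of dimension $h$, and let $0<\rho<\rho(P)$. Fix $\ell\ge4$ with $R=3/\ell\le\rho m/h$, and put $k=\lfloor RN/(\rho m)\rfloor$. Keep the first $kh\le N$ bits of the offset MN word and puncture the rest. Map each group of $h$ bits onto the support of $P$ by a fixed affine bijection. The resulting ensemble has limiting rate $\rho$ and vanishing average block-MAP error. In particular, every positive rate below $C_t^{\aff}$ is attained in this way.
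\end{proposition}
\begin{proof}
Regard the puncturing, the block map, and the IDS channel as one channel on $\F^N$. Choose $\rho<\rho'<\rho(P)$, and list all binary words whose image lies in the set $\T_k(y)$ of \cref{lem:coding}. A uniform word is missed with probability tending to zero. By \cref{eq:list}, the list has size at most
\[
 2^{N-km\rho'}=2^{N(1-R\rho'/\rho)+O(1)}.
\]
For large $N$ this is at most $2^{N\eta}$ with a fixed $0\le\eta<1-R$, so the quoted result applies. The rate converges to $\lim RN/(km)=\rho$. The last assertion follows from \cref{lem:coding}.
\end{proof}
If $P$ fixes some coordinates and leaves the others uniform, the block map simply writes the code bits into the free positions.

\end{document}
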